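\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\proj}{proj}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{A Short Analysis of Differentially Private Inexact ADMM with Multiple Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryu and Kim introduced an inexact alternating direction method of multipliers for federated learning in which every agent solves several randomly perturbed subproblems per round. Their main results are a privacy guarantee for each update and convergence bounds for smooth, nonsmooth, and strongly convex objectives. We give a short, self-contained proof of these results from one reformulation of the algorithm. Privacy holds because each update is a projection of a noisy gradient step. The three convergence bounds come from a single estimate, obtained from the strong convexity of the local subproblem, Jensen's inequality, and the Pythagorean theorem. We recover the original constants under weaker hypotheses. As in the original proofs, the diameter is that of the agents' joint feasible set, and neighboring datasets share one noise scale. We show by example that the statements fail without these two conventions.
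\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper we simplify the analysis of the differentially private inexact alternating direction method of multipliers (DP-IADMM) of Ryu and Kim \cite{RK22}. In this method a server and $P$ agents train a convex model in $T$ rounds, and each agent makes $E$ noisy local updates per round. The main results of \cite{RK22} are that one local update satisfies the inequality of $\bar\epsilon$-differential privacy (DP) and that the expected error is $O(1/\sqrt T)$ for convex objectives and $O(1/T)$ for strongly convex ones. We prove all four theorems of that paper and keep their numbering.

Our proof uses two features of the algorithm. First, the data and the noise enter a local subproblem only through the sum of a subgradient and the noise. Second, the server update and the dual update are two decompositions of the same vector, one of which is orthogonal. The first feature gives privacy. The second reduces convergence to the usual estimate for one stochastic gradient step.

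\textbf{Related Work.}
The privacy proof in \cite{RK22} replaces the constraints by a smooth penalty, studies the limit of the penalized minimizers, computes their densities by a change of variables, and applies a limit theorem of Kifer et al.~\cite{KST12}. The later paper \cite{RK23} takes the same route. We use instead the Laplace mechanism followed by postprocessing \cite{DMNS06,DR14}. This is the standard argument for gradient perturbation, and Chen and Lee \cite{CL19} use its Gaussian version for a linearized ADMM. Our observation is that it covers the constrained objective perturbation of \cite{RK22}.

The convergence proofs in \cite{RK22} follow the variational inequality method of He and Yuan \cite{HY12}. They involve two auxiliary multiplier sequences, a skew-symmetric block operator, a four-point identity, and a double sum over pairs of local iterates, and the argument is adapted to each class of objectives in turn. Ouyang et al.~\cite{OHG12} also use variational inequalities, for stochastic ADMM with one update per round and a constant penalty. Huang and Gong \cite{HG20} average several local updates under output perturbation. For deterministic ADMM, short analyses are given by Wang and Banerjee \cite{WB14}, Sabach and Teboulle \cite{ST22}, and Lu and Yang \cite{LY23}. To our knowledge, these three papers do not treat averaged noisy local updates. The closest relative of our estimate \eqref{upper} is Lemma~1 of \cite{WB14}, which applies a three-point identity to each of the two subproblems.

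The individual tools that we use are classical. The two decompositions underlie Spingarn's method of partial inverses \cite{Sp83}. The estimate for one gradient step comes from stochastic approximation \cite{NJLS09,Lan12}, and the summation by parts from online gradient descent \cite{Zi03}. Linearly growing weights appear in \cite{LSB12} and, for ADMM, in \cite{AS14}. Measuring infeasibility by a multiplier in a ball is done in \cite{OHG12,RK22}. None of these results is assumed below.

\textbf{Contributions.}
Compared with \cite{RK22}, this paper provides the following:
\begin{itemize}
\item A privacy proof with no penalty, Jacobian, or limit. It needs no description of the feasible set by smooth inequalities.
\item One convergence proof for all three classes of objectives. It uses the optimality of only one subproblem and has no auxiliary multiplier sequence or block operator. The multiple local updates are handled by Jensen's inequality.
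\item Weaker hypotheses in the strongly convex case. The restriction on the growth rate of the penalty is dropped, and the multipliers need only be bounded in mean square.
\item Counterexamples showing that two conventions used in the original proofs must be part of the statements (Remarks \ref{rem:scale} and \ref{rem:diam}).
\end{itemize}

\textbf{Organization and Notation.}
Section \ref{sec:prelim} recalls the model and the algorithm. Section \ref{sec:main} gives the reformulation and states the theorems, which are proved in Appendices \ref{apx:privacy} and \ref{apx:conv}. The counterexamples are in Appendix \ref{apx:examples} and are not used in the proofs.

We write $[N]:=\{1,\ldots,N\}$. Matrices are treated as vectors, with Euclidean norm $\|\cdot\|$ and $\ell_1$-norm $\|\cdot\|_1$. The symbol $f'$ stands for a fixed measurable choice of subgradient of $f$, and $\proj_{\mathcal W}$ is the Euclidean projection onto $\mathcal W$.

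\section{Preliminaries}\label{sec:prelim}
\textbf{Distributed Model.}
Let $\mathcal W\subset\mathbb R^{J\times K}$ be compact and convex. Agent $p\in[P]$ holds a dataset $\mathcal D_p$ and a convex function $f_p=f_p(\,\cdot\,;\mathcal D_p)$, which in \cite{RK22} is a regularized empirical risk. A variable without the index $p$ denotes the stack of the $P$ local variables, as in $z=(z_1,\ldots,z_P)$. With $Aw:=(w,\ldots,w)$, the training problem is
\begin{align}
\min_{w\in\mathbb R^{J\times K},\ z\in\mathcal W^P}\ F(z):=\sum_{p=1}^P f_p(z_p)\quad\text{s.t.}\quad Aw=z. \label{model}
\end{align}
We fix an optimal solution $z^*=Aw^*$ and write $F'(z):=(f_1'(z_1),\ldots,f_P'(z_P))$.

\textbf{Differential Privacy.}
Two datasets are \emph{neighbors} if they differ in one record.
\begin{definition}[\cite{DMNS06}]\label{def:dp}
A randomized map $\mathcal A$ is $\bar\epsilon$-DP if $\mathbb P(\mathcal A(\mathcal D)\in\mathcal S)\le\exp(\bar\epsilon)\,\mathbb P(\mathcal A(\mathcal D')\in\mathcal S)$ for all neighbors $\mathcal D,\mathcal D'$ and all Borel sets $\mathcal S$.
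\end{definition}

\textbf{DP-IADMM.}
Algorithm~1 of \cite{RK22} takes positive parameters $\rho^t,\eta^t$ and initial points $\lambda^1$ and $z^{1,1}=z^1\in\mathcal W^P$. Round $t\in[T]$ computes, for all $p\in[P]$,
\begin{subequations}\label{alg}
\begin{align}
w^{t+1}&=\frac1P\sum_{p'=1}^P\Big(z_{p'}^t-\frac{\lambda_{p'}^t}{\rho^t}\Big),\label{alg-w}\\
z_p^{t,e+1}&=\argmin_{z_p\in\mathcal W}\ \langle f_p'(z_p^{t,e}),z_p\rangle+\frac{\|z_p-z_p^{t,e}\|^2}{2\eta^t}+\frac{\rho^t}{2}\Big\|w^{t+1}-z_p+\frac{\lambda_p^t-\xi_p^{t,e}}{\rho^t}\Big\|^2,\quad e\in[E],\label{alg-z}\\
z_p^{t+1}&=\frac1E\sum_{e=1}^E z_p^{t,e+1},\qquad z_p^{t+1,1}=z_p^{t,E+1},\label{alg-avg}\\
\lambda_p^{t+1}&=\lambda_p^t+\rho^t(w^{t+1}-z_p^{t+1}).\label{alg-l}
\end{align}
\end{subequations}
Given the past, the entries of $\xi_p^{t,e}$ are independent centered Laplace variables of scale $\bar\Delta_p^{t,e}/\bar\epsilon$, where
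\begin{align}
\bar\Delta_p^{t,e}:=\sup_{\mathcal D_p'\in\widehat{\mathcal D}_p}\|f_p'(z_p^{t,e};\mathcal D_p)-f_p'(z_p^{t,e};\mathcal D_p')\|_1<\infty \label{sens}
\end{align}
and $\widehat{\mathcal D}_p$ is the set of neighbors of $\mathcal D_p$. Scale zero means no noise.

\section{A Reformulation of DP-IADMM with Multiple Local Updates}\label{sec:main}
We express one round in terms of the vector $c^t:=\lambda^t+\rho^tAw^{t+1}$. The consequences for privacy and convergence are stated in Sections \ref{sec:privacy} and \ref{sec:conv}.

\textbf{Server and Dual Updates.}
Let $\Pi$ replace each block of a stacked vector by the mean of its blocks. This is the orthogonal projection onto the range of $A$, and \eqref{alg-w} reads $Aw^{t+1}=\Pi(z^t-\lambda^t/\rho^t)$. Hence \eqref{alg-w} and \eqref{alg-l} give, respectively,
\begin{align}
c^t=\rho^t\Pi z^t+(\lambda^t-\Pi\lambda^t)\qquad\text{and}\qquad c^t=\rho^tz^{t+1}+\lambda^{t+1}. \label{split}
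\end{align}
The two summands of the first decomposition are orthogonal.

\textbf{Local Updates.}
The last term of \eqref{alg-z} equals $\|c_p^t-\rho^tz_p\|^2/(2\rho^t)+\langle\xi_p^{t,e},z_p\rangle$, up to a term independent of $z_p$. Stacking the agents' subproblems, we obtain
\begin{subequations}\label{local}
\begin{align}
z^{t,e+1}&=\argmin_{z\in\mathcal W^P}\ Q^{t,e}(z)+\frac1{2\rho^t}\|c^t-\rho^tz\|^2,\label{local-a}\\
Q^{t,e}(z)&:=\langle F'(z^{t,e})+\xi^{t,e},z\rangle+\frac1{2\eta^t}\|z-z^{t,e}\|^2.\label{local-b}
\end{align}
\end{subequations}

\subsection{Privacy Analysis}\label{sec:privacy}
The privacy theorem concerns one local update whose other inputs are held fixed.

\begin{theorem}\label{thm:privacy}
Fix $t,e,p$, the inputs $z_p^{t,e},w^{t+1},\lambda_p^t$, and a dataset $\mathcal D_p$. Let the noise have the scale $\bar\Delta_p^{t,e}/\bar\epsilon$ determined by $\mathcal D_p$, and let $z_p^{t,e+1}(\mathcal D)$ solve \eqref{alg-z} with the subgradient computed from $\mathcal D$. Then, for every $\mathcal D_p'\in\widehat{\mathcal D}_p$ and every Borel set $\mathcal S$,
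\begin{align*}
\exp(-\bar\epsilon)\,\mathbb P\big(z_p^{t,e+1}(\mathcal D_p')\in\mathcal S\big)\le\mathbb P\big(z_p^{t,e+1}(\mathcal D_p)\in\mathcal S\big)\le\exp(\bar\epsilon)\,\mathbb P\big(z_p^{t,e+1}(\mathcal D_p')\in\mathcal S\big).
\end{align*}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{apx:privacy}.
\end{proof}

\begin{remark}\label{rem:scale}
Both datasets use the same noise scale, as they do in the proof in \cite{RK22}. If \eqref{sens} is recomputed for each dataset, the conclusion can fail (Appendix \ref{apx:scale}). Our proof allows any larger common scale. In particular, taking the supremum in \eqref{sens} over all pairs of neighbors, as in \cite{RK23}, makes the update $\bar\epsilon$-DP in the sense of Definition \ref{def:dp}.
\end{remark}

\subsection{Convergence Analysis}\label{sec:conv}
The bounds involve the constants
\begin{align*}
U_1&:=\sup_{u\in\mathcal W,\ p\in[P]}\|f_p'(u)\|,\qquad U_2:=\diam(\mathcal W^P)=\sqrt P\,\diam(\mathcal W),\\
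U_3&:=\sup_{u\in\mathcal W,\ p\in[P],\ \mathcal D_p'\in\widehat{\mathcal D}_p}\|f_p'(u;\mathcal D_p)-f_p'(u;\mathcal D_p')\|_1.
\end{align*}

\begin{assumption}\label{ass}
The constants $U_1$ and $U_3$ are finite, and $\rho^1\le\cdots\le\rho^T\le\rho^{\max}$.
\end{assumption}

We consider the three cases of \cite{RK22}. Each specifies a step size $\eta^t$, weights $\theta_t$, and the points $y^{t,e}$ to be averaged:
\begin{enumerate}
\item[C1.] Every $f_p$ is convex and $L$-smooth, $\eta^t=1/(L+\sqrt t/\bar\epsilon)$, $\theta_t=1$, and $y^{t,e}=z^{t,e+1}$.
\item[C2.] Every $f_p$ is convex, with no smoothness assumed, $\eta^t=1/\sqrt t$, $\theta_t=1$, and $y^{t,e}=z^{t,e}$.
\item[C3.] Every $f_p$ is $\alpha$-strongly convex, $\eta^t=2/(\alpha(t+2))$, $\theta_t=t$, and $y^{t,e}=z^{t,e}$.
\end{enumerate}
With $\Theta:=\sum_{t=1}^T\theta_t$, the averages are
\begin{align*}
\bar y^t:=\frac1E\sum_{e=1}^Ey^{t,e},\qquad z^{(T)}:=\frac1\Theta\sum_{t=1}^T\theta_t\bar y^t,\qquad w^{(T)}:=\frac1\Theta\sum_{t=1}^T\theta_tw^{t+1}.
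\end{align*}
For any $\gamma>0$, their error is measured by
\begin{align*}
\mathcal G:=\mathbb E\Big[F(z^{(T)})-F(z^*)+\gamma\|Aw^{(T)}-z^{(T)}\|\Big].
\end{align*}

\begin{theorem}\label{thm:smooth}
Under Assumption \ref{ass}, in case C1,
\begin{align*}
\mathcal G\le\frac{2PJKU_3^2+U_2^2/(2E)}{\bar\epsilon\sqrt T}+\frac{U_2^2(\rho^{\max}+L/E)+(\gamma+\|\lambda^1\|)^2/\rho^1}{2T}.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:nonsmooth}
Under Assumption \ref{ass}, in case C2,
\begin{align*}
\mathcal G\le\frac{2PJKU_3^2/\bar\epsilon^2+PU_1^2+U_2^2/(2E)}{\sqrt T}+\frac{U_2^2\rho^{\max}+(\gamma+\|\lambda^1\|)^2/\rho^1+2\gamma U_2/E}{2T}.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:strong}
Under Assumption \ref{ass}, in case C3, if $\mathbb E\|\lambda^t\|^2\le\gamma^2$ for all $t\in[T]$, then
\begin{align*}
\mathcal G\le\frac1{T+1}\Big\{\frac{2\gamma U_2}{E}+U_2^2\rho^{\max}+\frac{4\gamma^2}{\rho^1}+\frac{\alpha U_2^2}{2E}+\frac{2P(U_1^2+2JKU_3^2/\bar\epsilon^2)}{\alpha}\Big\}.
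\end{align*}
\end{theorem}
\begin{proof}[Proof of Theorems \ref{thm:smooth}--\ref{thm:strong}]
The common proof is in Appendix \ref{apx:conv}.
\end{proof}

These are the bounds of \cite{RK22}, with the term $2\gamma U_2$ improved to $2\gamma U_2/E$. All three decrease as $E$ grows. The original version of Theorem \ref{thm:strong} assumes $\|\lambda^t\|\le\gamma$, which implies our hypothesis, and also $\rho^t\le\frac t{t-1}\rho^{t-1}$, which we do not need.

The condition $\gamma\ge2\|\lambda^*\|$ of \cite{RK22}, where $\lambda^*$ is an optimal multiplier of \eqref{model}, serves only to separate the two parts of $\mathcal G$. Under this condition, $F(z)-F(z^*)\ge-\langle\lambda^*,Aw-z\rangle\ge-\frac\gamma2\|Aw-z\|$ for all $w$ and all $z\in\mathcal W^P$. It follows that $\mathbb E\|Aw^{(T)}-z^{(T)}\|\le2\mathcal G/\gamma$ and $|\mathbb EF(z^{(T)})-F(z^*)|\le\mathcal G$.

\begin{remark}\label{rem:diam}
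In \cite{RK22}, $U_2$ is defined as $\diam(\mathcal W)$, but the proofs use it to bound distances between stacked vectors. We have defined $U_2$ according to that use. With $U_2=\diam(\mathcal W)$, all three original inequalities are false in general (Appendix \ref{apx:diam}). The correction does not affect the dependence on $T$, $E$, or $\bar\epsilon$.
\end{remark}

\section{Conclusion}
We derived the privacy and convergence theorems for DP-IADMM from the reformulation \eqref{split}--\eqref{local}. The constraints cause no difficulty for privacy, because they act after the noise has been added to the subgradient. The multiple local updates cause no difficulty for convergence, because a convex function of their average is at most the average of its values. The convergence proof uses only the conditional mean and second moment of the noise, so it also applies to other centered perturbations with bounded variance.

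\appendices

\section{Proof of Theorem \ref{thm:privacy}}\label{apx:privacy}
\noindent
Let $g$ and $g'$ be the subgradients at $z_p^{t,e}$ computed from $\mathcal D_p$ and $\mathcal D_p'$, and write $\Delta:=\bar\Delta_p^{t,e}$, so that $\|g-g'\|_1\le\Delta$. Completing the square in block $p$ of \eqref{local} shows that the two outputs are $\Phi(g+\xi_p^{t,e})$ and $\Phi(g'+\xi_p^{t,e})$ for the same continuous map
\begin{align}
\Phi(v):=\proj_{\mathcal W}\Big(\frac{c_p^t+z_p^{t,e}/\eta^t-v}{\rho^t+1/\eta^t}\Big). \label{Phi}
\end{align}
If $\Delta=0$, the outputs coincide. Otherwise, the ratio of the densities of $g+\xi_p^{t,e}$ and $g'+\xi_p^{t,e}$ at $v$ is
\begin{align*}
\exp\Big(\frac{\bar\epsilon}{\Delta}\big(\|v-g'\|_1-\|v-g\|_1\big)\Big),
\end{align*}
which lies between $\exp(-\bar\epsilon)$ and $\exp(\bar\epsilon)$ by the triangle inequality. Integrating the densities over $\Phi^{-1}(\mathcal S)$ proves the theorem. \qed

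\section{Proof of Theorems \ref{thm:smooth}--\ref{thm:strong}}\label{apx:conv}

\subsection{Preliminaries}
\noindent
Translate $\mathcal W$ and all primal iterates by $-w^*$, and replace $f_p$ by $f_p(\cdot+w^*)-f_p(w^*)$. The updates \eqref{alg} keep their form, with the same multipliers and noise. We may therefore assume that
\begin{align*}
z^*=0\in\mathcal W^P,\qquad F(0)=0,\qquad \|z\|\le U_2\ \text{ for all }z\in\mathcal W^P.
\end{align*}
Set $\alpha:=0$ in C1 and C2. A Laplace variable of scale $b$ has variance $2b^2$. Hence, given the past, $\xi^{t,e}$ has mean zero and expected squared norm at most
\begin{align*}
\sigma^2:=2PJKU_3^2/\bar\epsilon^2.
\end{align*}
We bound $q^{t,e}:=Q^{t,e}(z^{t,e+1})$ from below and from above, and then sum over $t$.

\subsection{Lower bound for fixed $t$ and $e$}
\noindent
Write $u=z^{t,e}$, $d=z^{t,e+1}-u$, $g=F'(u)$, and $\xi=\xi^{t,e}$. The subgradient inequality gives $\langle g,u\rangle\ge F(u)+\frac\alpha2\|u\|^2$, so
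\begin{align*}
q^{t,e}\ge F(u)+\frac\alpha2\|u\|^2+\langle\xi,u\rangle+\Big\{\langle g+\xi,d\rangle+\frac{\|d\|^2}{2\eta^t}\Big\}.
\end{align*}
By completing the square, the term in braces is at least $-\eta^t\|g+\xi\|^2/2$. In C1 we first insert $\langle g,d\rangle\ge F(u+d)-F(u)-\frac L2\|d\|^2$. Since $1/\eta^t-L=\sqrt t/\bar\epsilon$, the term in braces is then at least $F(u+d)-F(u)-\bar\epsilon\|\xi\|^2/(2\sqrt t)$. Both $u$ and $g$ are determined before $\xi$ is drawn, so $\mathbb E\langle\xi,u\rangle=\mathbb E\langle\xi,g\rangle=0$. Thus
\begin{align}
\mathbb E\,q^{t,e}\ge\mathbb E\Big[F(y^{t,e})+\frac\alpha2\|z^{t,e}\|^2\Big]-\delta_t,\qquad
\delta_t:=\begin{cases}\bar\epsilon\sigma^2/(2\sqrt t)&\text{in C1},\\ \eta^t(PU_1^2+\sigma^2)/2&\text{in C2 and C3}.\end{cases} \label{lower}
\end{align}

\subsection{Upper bound for fixed $t$}
\noindent
The objective in \eqref{local-a} is $(\rho^t+1/\eta^t)$-strongly convex. Its value at the feasible point $0$ therefore exceeds its minimum by at least $\frac12(\rho^t+1/\eta^t)\|z^{t,e+1}\|^2$. That is,
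\begin{align*}
q^{t,e}+\Big\{\frac{\rho^t}2\|z^{t,e+1}\|^2+\frac{\|c^t-\rho^tz^{t,e+1}\|^2}{2\rho^t}\Big\}\le\frac{\|c^t\|^2}{2\rho^t}+\frac{\|z^{t,e}\|^2-\|z^{t,e+1}\|^2}{2\eta^t}.
\end{align*}
Average over $e\in[E]$. The last term telescopes. By Jensen's inequality and the second decomposition in \eqref{split}, the term in braces averages to at least $\frac{\rho^t}2\|z^{t+1}\|^2+\|\lambda^{t+1}\|^2/(2\rho^t)$. By the Pythagorean theorem and the first decomposition, $\|c^t\|^2\le(\rho^t)^2\|z^t\|^2+\|\lambda^t\|^2$. With $a_t:=\|z^t\|^2$ and $b_t:=\|z^{t,1}\|^2$, we obtain
\begin{align}
\frac1E\sum_{e=1}^Eq^{t,e}\le\frac{\rho^t}2(a_t-a_{t+1})+\frac{b_t-b_{t+1}}{2E\eta^t}+\frac{\|\lambda^t\|^2-\|\lambda^{t+1}\|^2}{2\rho^t}. \label{upper}
\end{align}

\subsection{Summation over $t$}
\noindent
Let $\lambda$ be the vector of length $\gamma$ in the direction of $Aw^{(T)}-z^{(T)}$, or zero if this residual vanishes. Put $\kappa:=0$ in C1 and $\kappa:=1$ otherwise. By \eqref{alg-avg} and \eqref{alg-l},
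\begin{align}
\langle\lambda,Aw^{t+1}-\bar y^t\rangle=\frac{\langle\lambda,\lambda^{t+1}-\lambda^t\rangle}{\rho^t}+\frac\kappa E\langle\lambda,z^{t+1,1}-z^{t,1}\rangle. \label{resid}
\end{align}
This identity holds on every sample path, so it does not matter that $\lambda$ depends on the whole run.

Add \eqref{resid} to \eqref{upper} and take expectations. Then apply \eqref{lower}, keeping its nonnegative $\alpha$-term only for $e=1$, and use the convexity of $F$. With $h_t:=\|\lambda^t-\lambda\|^2$ and $s_t:=\langle\lambda,z^{T+1,1}-z^{t,1}\rangle$, the result is
\begin{align}
&\mathbb E\big[F(\bar y^t)+\langle\lambda,Aw^{t+1}-\bar y^t\rangle\big]\nonumber\\
&\quad\le\delta_t+\mathbb E\Big[\frac{\rho^t}2(a_t-a_{t+1})+\frac1{2E}\Big(\frac{b_t-b_{t+1}}{\eta^t}-\alpha b_t\Big)+\frac{h_t-h_{t+1}}{2\rho^t}+\frac\kappa E(s_t-s_{t+1})\Big]. \label{round}
\end{align}
Multiply by $\theta_t$ and sum over $t\in[T]$. By convexity and the choice of $\lambda$, the left side is at least $\Theta\mathcal G$. On the right side we use summation by parts:
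\begin{align*}
\sum_{t=1}^Tk_t(x_t-x_{t+1})\le\sum_{t=1}^T(k_t-k_{t-1})x_t\qquad\text{if }k_0=0\text{ and }k_Tx_{T+1}\ge0.
\end{align*}
Coefficients with index $0$ are read as zero. We have $a_t,b_t\in[0,U_2^2]$, $0\le h_t\le(\gamma+\|\lambda^t\|)^2$, $s_t\le\gamma U_2$, and $s_{T+1}=0$. Apart from the constant factors in \eqref{round}, the resulting coefficients are as follows.
\begin{itemize}
\item Those of $a_t$ and $s_t$ are the increments of $\theta_t\rho^t$ and of $\theta_t$, which are nonnegative.
\item That of $b_t$ is $\theta_t/\eta^t-\theta_{t-1}/\eta^{t-1}-\alpha\theta_t$. It is nonnegative in C1 and C2 because $\eta^t$ decreases, and it equals $\alpha/2$ in C3.
\item That of $h_t$ is $\theta_t/\rho^t-\theta_{t-1}/\rho^{t-1}$. It is at most $(\theta_t-\theta_{t-1})/\rho^1$ because $\rho^t$ and $\theta_t$ are nondecreasing.
\end{itemize}
Setting $\Lambda:=\sum_{t=1}^T(\theta_t-\theta_{t-1})\,\mathbb E(\gamma+\|\lambda^t\|)^2$, we conclude that
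\begin{align}
\Theta\mathcal G\le\sum_{t=1}^T\theta_t\delta_t+\frac{\theta_T\rho^{\max}U_2^2}2+\Big(\frac{\theta_T}{\eta^T}-\alpha\Theta\Big)\frac{U_2^2}{2E}+\frac\Lambda{2\rho^1}+\frac{\kappa\theta_T\gamma U_2}E. \label{master}
\end{align}

\subsection{Substituting the parameters}
\noindent
We use $\sum_{t=1}^T1/(2\sqrt t)\le\sqrt T$ in C1 and C2. In C3 we use $t\eta^t/2\le1/\alpha$ and $\mathbb E(\gamma+\|\lambda^t\|)^2\le2\gamma^2+2\mathbb E\|\lambda^t\|^2\le4\gamma^2$. The quantities in \eqref{master} are then the following.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
 & $\Theta$ & $\theta_T$ & $\kappa$ & $\theta_T/\eta^T-\alpha\Theta$ & $\Lambda$ & $\sum_t\theta_t\delta_t$\\
\midrule
C1 & $T$ & $1$ & $0$ & $L+\sqrt T/\bar\epsilon$ & $(\gamma+\|\lambda^1\|)^2$ & $\le\bar\epsilon\sigma^2\sqrt T$\\
C2 & $T$ & $1$ & $1$ & $\sqrt T$ & $(\gamma+\|\lambda^1\|)^2$ & $\le(PU_1^2+\sigma^2)\sqrt T$\\
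C3 & $T(T+1)/2$ & $T$ & $1$ & $\alpha T/2$ & $\le4\gamma^2T$ & $\le(PU_1^2+\sigma^2)T/\alpha$\\
\bottomrule
\end{tabular}
\end{center}
Dividing \eqref{master} by $\Theta$ gives Theorems \ref{thm:smooth}, \ref{thm:nonsmooth}, and \ref{thm:strong}. \qed

\section{Necessity of the Two Conventions}\label{apx:examples}

\subsection{The noise scale}\label{apx:scale}
\noindent
Noise calibrated to a dataset-dependent sensitivity is known to be unsafe in general \cite{NRS07}. For the present update, take $P=J=K=1$, $\mathcal W=[-1,1]$, one record $x\in[-1,1]$, and $f_1(u;x)=xu$. Let $\rho^t=\eta^t=1$ and $z^{t,e}=w^{t+1}=\lambda^t=0$. The sensitivity \eqref{sens} at $x$ is $1+|x|$. By \eqref{Phi}, the output is $-1$ exactly when $x+\xi\ge2$. If each dataset uses its own scale, this event has probability $\frac12\exp(-\bar\epsilon/2)$ for $x=1$ and $\frac12\exp(-2\bar\epsilon)$ for $x=0$. The ratio is $\exp(3\bar\epsilon/2)>\exp(\bar\epsilon)$.

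\subsection{The diameter}\label{apx:diam}
\noindent
Take $J=K=E=1$, $\mathcal W=[0,1]$, and $f_p(u)=u^2/2$, that is, zero loss and a quadratic regularizer. Then $L=\alpha=U_1=1$, $U_3=0$, $z^*=\lambda^*=0$, and there is no noise. Let $\bar\epsilon=1$, $T=100$, $\rho^t=200$, $\gamma=\sqrt P$, $z_p^1=1$, and $\lambda^1=0$. All agents have the same iterates, so \eqref{split} gives $c^t=200z^t$. For each of the three step sizes,
\begin{align*}
z_p^{t+1}=\Big(1-\frac1{200+1/\eta^t}\Big)z_p^t,\qquad\lambda_p^{t+1}=200(z_p^t-z_p^{t+1})\in[0,1].
\end{align*}
Hence $\|\lambda^t\|\le\gamma$ for all $t$, and Assumptions 1 and 2 of \cite{RK22} hold. Moreover, $z_p^t\ge1-(t-1)/200\ge1/2$ for $t\le101$, so $\mathcal G\ge P/8$ in every case.

Now put $U_2=\diam(\mathcal W)=1$ in the three bounds, which for $E=1$ are exactly those of \cite{RK22}. Divided by $P$, they tend to $1/40000$, $1/10+1/40000$, and $1/50$ as $P\to\infty$. Each limit is less than $1/8$, so all three inequalities fail for large $P$. The limits are the same whenever $U_2=o(\sqrt P)$, so the order $\sqrt P$ in our definition of $U_2$ cannot be lowered.

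\end{document}
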